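# Near-Optimal PALO Bounds for Pareto Improvement in Heterogeneous Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many trajectories a heterogeneous team needs to climb to a locally Pareto optimal policy without harming its members. Ceren, Doshi and He state a probably approximately locally optimal (PALO) guarantee with two parts: no agent ever loses value, and no neighbor of the final policy gives one agent more than $\epsilon$ at no cost to the others. We show that both parts can be met if and only if a measure $\alpha$ of the team's heterogeneity is below $\epsilon$. We then give a model-free learner, and a nearly matching lower bound, for relaxations of either part. If $\alpha\ge\epsilon$ and each of $Z$ agents tolerates a total loss of $\eta$, the unrelaxed terminal guarantee costs $\widetilde\Theta\big(DTZ^3\epsilon^{-3}(1+\alpha/\eta)^2\big)$ trajectories, where $T$ is the horizon and $D$ the number of alternatives to a joint action. For unrestricted teams and $\eta=\epsilon$, heterogeneity raises the cost from $DT/\epsilon^3$ to $DTZ^3/\epsilon^5$.

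## 1 Introduction

We study teams whose members share a goal but pay different costs to reach it. Consider two robots that carry a load together. A change of gait saves one robot a great deal of energy and appears to leave the other unaffected. If the team rejects all such changes, it may stop at a wasteful policy. If it accepts them all, many undetected small losses may add up to a large one.

Our setting is that of Ceren, Doshi and He [5]. The environment is partially observable and its dynamics are unknown. Each agent receives a local and a global reward, and a central learner sees all observations and rewards. Their method, MCES-FMP, changes the policy at one observation sequence whenever all agents appear to benefit. Their main result [5, Proposition 3] asserts that every change improves every agent, and that at termination no agent can gain more than $\epsilon$ unless another loses. Its sample requirement is exponential in the horizon and the number of agents, and no lower bound accompanies it.

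This paper makes three contributions. First, we give a learner, MCES-TV, that attains a family of such guarantees with polynomially many trajectories. One member of the family is what a unanimity test can certify: every change improves all agents, and no remaining change improves all of them by more than $\epsilon$. Another is the full terminal guarantee of [5], with an arbitrarily small total loss for each agent.

Second, we show that the two assertions of [5] are jointly attainable exactly when $\alpha<\epsilon$. For general teams their proposition therefore needs a correction, whatever the sample size.

Third, we prove that MCES-TV is optimal among all learners, up to logarithmic factors, throughout the family. This lower bound is our main technical result. It holds under mild size conditions, and already at horizon three if the team is large.

## 2 Background on PALO Learning

Greiner's PALO algorithm [9] climbs a noisy scalar objective and stops when, with probability $1-\delta$, no neighbor is better by more than $\epsilon$. Perkins [17] combined it with Monte Carlo exploring starts (MCES) for POMDPs.

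For a team, a policy $\pi$ maps each joint observation sequence $\vec o$ of length $t\in\{0,\dots,T-1\}$ to a joint action. A *neighbor* of $\pi$ replaces the action at one sequence by one of $D$ alternatives. We treat both natural choices:

- In the *factored* neighborhood one agent changes its action, so $D=\sum_i(|A_i|-1)$.
- In the *joint* neighborhood any set of agents may do so, and $D=\prod_i|A_i|-1$.

At stage $m$, MCES-FMP allots

$$k_m=\left\lceil 2\Big(\frac{\Lambda}{\epsilon}\Big)^2\Big(\ln N^{\sf FMP}+\frac1{2Z}\ln\frac{4Z-2}{\delta_m}\Big)\right\rceil \tag{1}$$

samples to each of $N^{\sf FMP}\ge |A_i|\prod_j|\Omega_j|^{T-1}$ neighbors. Here $\Lambda$ bounds the range of value differences, $\Omega_j$ is agent $j$'s observation set, and $\delta_m$ is the error probability assigned to the stage.

## 3 Related Work

The closest work is [5], together with its predecessor for self-interested agents [4] and Ceren's dissertation [3]. When a common potential governs all improvements, Song, Mei and Bai [19] obtain an $\epsilon^{-3}$ upper bound by coordinate ascent. Our learner also counts steps with a potential, but it must control each agent's accumulated loss as well.

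Pareto set identification [2, 14] concerns an explicit list of arms, and its cost is a sum over that list. Satija et al. [18] improve several objectives over a baseline from offline data, with a tolerance like our $\eta$, but do not certify optimality. Recent minimax analyses for several rewards [6, 20] concern fully observed tabular models. We know of no earlier bounds that determine the cost of reaching local Pareto optimality while protecting every agent.

Several of our tools have precedents. Reusing trajectories across policies goes back to Kearns, Mansour and Ng [13], and estimating gains from one-step deviations to work such as Kakade and Langford [10]. Our lower bound uses a tree with random edge costs, as in Karp and Pearl [11] and Pemantle [16]. Their searcher reads individual costs exactly, whereas ours sees noisy sums along paths. Hiding paths in a cube is standard for local search [1, 21], and we borrow random vertex names from Childs et al. [7].

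## 4 Heterogeneous Teams and Their Guarantees

There are $Z\ge2$ agents. Agent $i$ receives $R_i(s,a_i)+R_G(s,\vec a)$ at each step. Its cumulative, possibly discounted, reward on a trajectory $\tau$ is $\mathcal R_i(\tau)$, scaled to lie in $[0,1]$. Write

$$V_i(\pi)=\mathbb E_\pi[\mathcal R_i],\qquad \Delta_i(\pi,\pi')=V_i(\pi')-V_i(\pi).$$

A team has *heterogeneity at most* $\alpha\in(0,2]$ if, for each pair $i,j$, the difference $\mathcal R_i-\mathcal R_j$ always lies in a fixed interval of length $\alpha$. The global reward cancels, so this restricts only the local rewards. Every team has heterogeneity at most 2. For any two policies,

$$|\Delta_i(\pi,\pi')-\Delta_j(\pi,\pi')|\le\alpha. \tag{2}$$

Fix $0<\epsilon\le1/16$, a margin $\kappa\in[0,\epsilon]$ and a loss allowance $\eta\ge0$. A learner is given these numbers, $\alpha$, and an initial policy $\pi^0$. It generates trajectories in any adaptive way and outputs a sequence $\pi^0,\pi^1,\dots,\pi^{\rm fin}$ of successive neighbors. It *succeeds* if both of the following hold.

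- **(S) Safety.** $V_i(\pi^l)\ge V_i(\pi^j)-\eta$ for every agent $i$ and all $j<l$.
- **(P) Local Pareto optimality.** No neighbor $\pi'$ of $\pi^{\rm fin}$ has both $\min_i\Delta_i(\pi^{\rm fin},\pi')\ge\kappa$ and $\max_i\Delta_i(\pi^{\rm fin},\pi')>\epsilon$.

As in [5], safety concerns adopted policies and not exploratory ones. A learner is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ for every $\pi^0$ and every team of heterogeneity at most $\alpha$. Its *cost* is its worst-case expected number of trajectories. Proposition 3 of [5] asserts the case $\kappa=\eta=0$.

Our bounds are expressed through

$$\mu=\max\{\kappa,\epsilon-\alpha\},\qquad \nu=\frac\epsilon Z\min\Big\{1,\frac\eta\alpha\Big\},\qquad g=\mu+\frac\epsilon Z,\qquad \rho=\mu+\nu. \tag{3}$$

Note that $\rho\le g\le2\epsilon$. As we shall see, $g$ measures the progress of the average value in one transformation, and $\rho$ is the precision to which gains must be estimated.

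## 5 MCES with a Tolerant Veto

### 5.1 Estimating Gains

For $1\le j\le D$, let $\pi^{t,j}$ follow $\pi$ except at time $t$, when it plays the $j$th alternative to the action of $\pi$, whatever has been observed. Put $\pi^{t,0}=\pi$. For $\vec o$ of length $t$, define

$$F_i^{t,j}(\vec o)=\mathbb E_{\pi^{t,j}}\big[\mathcal R_i(\tau)\,\mathbf 1\{\text{the first $t$ observations of $\tau$ are }\vec o\}\big].$$

Let $\pi'$ be the neighbor that plays alternative $j$ at $\vec o$ only. It acts like $\pi^{t,j}$ when $\vec o$ occurs and like $\pi$ otherwise. Hence

$$\Delta_i(\pi,\pi')=F_i^{t,j}(\vec o)-F_i^{t,0}(\vec o). \tag{4}$$

One batch of trajectories thus serves all sequences of length $t$.

### 5.2 Accepting Transformations

A transformation needs one agent with a large estimated gain. Any agent may veto it, but only if its own estimated gain falls below $\mu-\xi$. This threshold can be negative.

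> **Algorithm 1: MCES-TV** (for $\rho>0$)
>
> Set $\xi=\rho/16$, $\ m^*=\lceil3/g\rceil$, $\ \lambda=\ln\big(ZT(D+1)m^*/\delta\big)$, $\ n=\lceil16\lambda/\xi^2\rceil$ and $\pi=\pi^0$. Repeat at most $m^*$ times:
>
> 1. For every $0\le t<T$ and $0\le j\le D$, generate $n$ fresh trajectories with $\pi^{t,j}$.
> 2. Replace the expectations in Eq. 4 by sample means to obtain estimates $\widehat\Delta_i$.
> 3. If some neighbor has $\max_i\widehat\Delta_i\ge\epsilon-\xi$ and $\min_i\widehat\Delta_i\ge\mu-\xi$, adopt it as $\pi$. Otherwise stop.

A sequence that was never observed cannot pass the test in line 3, so the neighborhood need not be enumerated.

**Proposition 1.** *If $\rho>0$, MCES-TV is $\delta$-correct and always uses*

$$O\Big(\frac{DT}{g\rho^2}\,\ln\frac{ZDT}{g\delta}\Big)$$

*trajectories in total. On the same event of probability at least $1-\delta$, every transformation strictly increases $\sum_iV_i$. If $\eta=0$, it strictly increases every $V_i$.*

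The safety argument rests on Eq. 2. An agent may lose a little at each step, but the average value rises, and no agent's gain can trail the average gain by more than $\alpha$. Losses can therefore accumulate for only $O(Z\alpha/\epsilon)$ steps. Complete proofs of all propositions are in the supplementary material.

## 6 Limits for All Learners

### 6.1 A Threshold in the Heterogeneity

Proposition 1 excludes only $\rho=0$, which means $\kappa=\eta=0$ and $\alpha\ge\epsilon$. This exclusion is necessary.

**Proposition 2.** *Let $\delta<1/3$, $T\ge2$ and $|A_1|\ge2$.*

*(a) If $\rho=0$, there is no $\delta$-correct learner, even with unbounded cost.*

*(b) If $\eta=0<\rho$, every $\delta$-correct learner has cost at least $\ln(1/(2\delta))/(1026\rho^2)$.*

Thus the guarantee stated in [5] is attainable if and only if $\alpha<\epsilon$. Part (b) holds for every $Z$, even if only agent 1 has a choice of action. The price of confidence does not fall as agents are added, contrary to what Eq. 1 suggests.

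### 6.2 A Matching Sample Bound

Let every agent have $A\ge2$ actions. Put $J=Z(T-2)$ for the factored neighborhood and $J=T-2$ for the joint one.

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let $\rho>0$, $\eta\le1/64$, $\delta\le1/2$ and $X=DT/\rho$. If $\min\{J,1/g\}\ge C\ln X$, then every $\delta$-correct learner has cost at least*

$$\frac{c\,DT}{g\rho^2\ln^4X}.$$

*This holds for teams with a single observation and deterministic local rewards. If $\alpha\ge1/2$, it holds even for learners that output only a final policy satisfying (P) and $V_i(\pi^{\rm fin})\ge V_i(\pi^0)-\eta$ for all $i$.*

In the hard teams, agents take turns receiving a large gain, so (P) forces a long climb. The route forks many times, and all but one branch of each fork slightly lowers the global reward. A few wrong branches are affordable, so the learner has many acceptable routes. We show that finding any of them costs nearly as much as resolving every fork in turn.

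Propositions 1 and 3 identify the minimax cost as $\widetilde\Theta(DT/(g\rho^2))$. Table 1 lists the main cases.

| Heterogeneity | Margin | Loss allowance | Cost up to logarithms |
|---|---|---|---|
| any | $\kappa=\epsilon$ | $\eta=0$ | $DT/\epsilon^3$ |
| $\alpha\le\epsilon/2$ | $\kappa=0$ | $\eta=0$ | $DT/\epsilon^3$ |
| $\alpha\ge\epsilon$ | $0<\kappa\le\epsilon/Z$ | $\eta=0$ | $DTZ/(\epsilon\kappa^2)$ |
| $\alpha\ge\epsilon$ | $\kappa=0$ | $\eta>0$ | $DTZ^3\epsilon^{-3}(1+\alpha/\eta)^2$ |
| $\alpha\ge\epsilon$ | $\kappa=0$ | $\eta=0$ | unattainable |

*Table 1: Total numbers of trajectories. The finite lower bounds are subject to the conditions of Proposition 3.*

## 7 Concluding Remarks

The cost of PALO learning in a team depends sharply on how much the local rewards differ. Well below the threshold $\alpha=\epsilon$, a team learns at the same rate as one with a common reward. At and above it, full local Pareto optimality requires some tolerance for loss and costs a further factor of $Z^3(1+\alpha/\eta)^2$.

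Our results concern the worst case, and we report no experiments. A polylogarithmic gap remains between the bounds. We also leave open the rate when $J$ or $1/g$ is smaller than the logarithm in Proposition 3.

## Supplementary Material

### A Proof of Proposition 1

**Estimation.** Condition on the past at the start of a stage, and fix $i,t,j$. Regard $F_i^{t,j}$ as a vector indexed by $\vec o$. Its estimate is the mean of $n$ independent vectors, each with at most one nonzero entry, which lies in $[0,1]$.

The expected Euclidean error is at most $1/\sqrt n$. Replacing one sample changes the error by at most $\sqrt2/n$. By the bounded differences inequality [15], the error exceeds $(1+\sqrt\lambda)/\sqrt n$ with probability at most $e^{-\lambda}$. Since $\lambda\ge1$, this threshold is at most $\xi/2$.

There are at most $ZT(D+1)m^*$ such vectors in the run. By Eq. 4, with probability at least $1-\delta$ we have $|\widehat\Delta_i-\Delta_i|\le\xi$ for all stages, neighbors and agents. Assume this event.

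**Progress.** In an accepted transformation, some agent gains at least $\epsilon-\rho/8$, and every agent gains at least

$$\mu-\rho/8=\tfrac78\mu-\tfrac18\nu. \tag{5}$$

The average value therefore rises by at least

$$\mu+\frac{\epsilon-\mu}Z-\frac\rho8\ \ge\ \frac g2-\frac g8=\frac{3g}8 .$$

Values lie in $[0,1]$, so fewer than $m^*$ transformations are accepted and the algorithm stops in line 3. If $\eta=0$, then $\nu=0<\mu$ and Eq. 5 is positive.

**Property (P).** Suppose a neighbor of the final policy has $\min_i\Delta_i\ge\kappa$ and $\max_i\Delta_i>\epsilon$. Eq. 2 gives $\min_i\Delta_i>\epsilon-\alpha$, so $\min_i\Delta_i\ge\mu$. This neighbor passes the test in line 3, a contradiction.

**Property (S).** Consider $r$ consecutive transformations. By Eq. 2, each agent's total gain over them is at least $3gr/8-\alpha$. A net loss thus requires $r<8\alpha/(3g)\le8\alpha Z/(3\epsilon)$. By Eq. 5 and $\nu\le\epsilon\eta/(Z\alpha)$, the loss is then at most $r\nu/8\le\eta/3$.

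Finally, the algorithm generates at most $m^*T(D+1)n$ trajectories. ∎

### B Proof of Proposition 2

Here and in Section D, put $\beta=\min\{\alpha,\epsilon\}$, so that $\beta+\mu\ge\epsilon$. We use the standard bound on the Bernoulli relative entropy

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\tfrac{16}3(p-p')^2\qquad\text{for }p,p'\in[\tfrac14,\tfrac34]. \tag{6}$$

For $|x|\le1/8$, define a team with one observation in which only agent 1's action at time 1 matters.

- If this action is 0, the global reward is $1/2$ with probability $1/2$.
- Otherwise the policy is *switched*. The global reward is $1/2$ with probability $1/2+2x$, and agent 1 receives local reward $\beta$.

All other rewards are zero, and $\pi^0$ is unswitched. Switching changes $V_1$ by $\beta+x$ and every other value by $x$. If $\eta=0$ and $x<0$, then (S) requires an unswitched final policy. If $x>\mu$, then (P) requires a switched one.

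(a) Here $\mu=\eta=0$. At $x=0$, a $\delta$-correct learner stops with probability at least $1-\delta>2\delta$. So for some $n$, one of the events "stops within $n$ trajectories, switched" and "stops within $n$ trajectories, unswitched" has probability above $\delta$. Its probability is a polynomial in $x$, and so stays above $\delta$ for small $x$ of either sign. For one of the two signs the event is a failure.

(b) Here $\rho=\mu$, and we may assume the cost is finite. Compare $x=2\mu$ with $x=-2\mu$. By Eq. 6, a trajectory contributes relative entropy at most $342\mu^2$. The expected sum of these contributions is at least the relative entropy between the two laws of the final decision [12, Lemma 1]. The latter is at least $\mathrm{kl}(1-\delta,\delta)\ge\frac13\ln\frac1{2\delta}$. ∎

### C Searching a Tree from Noisy Path Sums

Consider the complete $d$-ary tree of depth $L$. Each inner node $u$ has one *correct* child $\theta(u)$, chosen uniformly and independently. The *count* $b(v)$ is the number of incorrect nodes on the path to $v$, including $v$ and excluding the root. A query is a pair $(v,\phi)$ with $\phi\in[1/2,3/4]$. It returns a fresh Bernoulli variable with mean $\phi-\sigma b(v)$.

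**Lemma 4.** *Let $d\ge2000$, $L\ge1$ and $0<\sigma\le1/(4L)$. An algorithm that makes at most*

$$n_*=\frac{dL}{2^{21}\sigma^2\ln(dL/\sigma)}$$

*queries outputs a leaf with count at most $L/4$ with probability less than $1/10$.*

*Proof.* We may assume the algorithm is deterministic. Put

$$\Gamma=dL/\sigma,\qquad \lambda=8\ln\Gamma,\qquad h=\Big\lceil\frac1{128\sigma^2\lambda}\Big\rceil,\qquad K=\frac{dL}{1000},\qquad p=\frac8d .$$

Append $h$ queries at the output leaf. Since $n_*\le hdL/2000$, there are at most $hK$ queries in all.

A node becomes *heavy* when the $h$th query in its subtree is issued, before that query is answered. A *tip* is a node that is heavy at the end and has no heavy child. Tips have disjoint subtrees, so there are at most $K$ tips and at most $KL$ heavy nodes other than the root.

List these nodes as $v_1,v_2,\dots$ in the order in which they become heavy, with ancestors first in ties. Call $v_r$ *late* if more than $d/2$ of its siblings precede it in the list. Call it *lucky* if it is correct and not late.

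**Step 1: few queries carry little evidence.** For a nonroot node $w$, consider the answers so far to queries in its subtree. Let $\mathcal L_w$ be their likelihood with $w$ counted as correct, divided by their likelihood with $w$ counted as incorrect. All other nodes on the queried paths keep their true status. Thus $\mathcal L_w$ is a function of the transcript and of the values of $\theta$ away from the parent of $w$.

Let $\mathcal B$ be the event that, at some time, some $w$ has fewer than $h$ answered queries in its subtree and $\mathcal L_w\notin[1/2,2]$. We claim that

$$\Pr(\mathcal B)\le2hKL\,\Gamma^{-8}. \tag{7}$$

This is trivial for $h=1$. Otherwise fix $\theta$. All means involved lie in $[1/4,3/4]$, so each increment of $\ln\mathcal L_w$ lies in $[-4\sigma,4\sigma]$. By Eq. 6, its conditional mean has absolute value at most $16\sigma^2/3$. Over $h-1$ increments, these absolute values total at most $1/(24\lambda)<\ln2-1/2$.

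By the maximal Azuma–Hoeffding inequality [8], the centered sum reaches absolute value $1/2$ within $h-1$ increments with probability at most

$$2\exp\Big(-\frac1{128(h-1)\sigma^2}\Big)\le2e^{-\lambda}.$$

At most $hKL$ nonroot nodes ever have a query in their subtree. Apply this bound to each in order of first appearance, conditionally on the history at that moment. This proves Eq. 7.

**Step 2: a new heavy node is rarely lucky.** Let $\mathcal F_r$ record the transcript up to the moment $v_r$ becomes heavy, and which of $v_1,\dots,v_{r-1}$ are correct. Let $f\in[0,2]$ be determined by $\mathcal F_r$, with $f=0$ if $v_r$ does not exist. We claim that

$$\mathbb E\big[f\,\mathbf 1\{v_r\text{ lucky}\}\big]\le p\,\mathbb E f+2\Pr(\mathcal B). \tag{8}$$

Condition on an outcome of $\mathcal F_r$ in which $v_r$ is not late. Let $u$ be its parent, and condition also on $\theta(u')$ for all $u'\ne u$. If an earlier listed sibling is correct, $v_r$ is not lucky.

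Otherwise $\theta(u)$ lies in the set $U$ of children not listed before $v_r$, and $|U|\ge d/2$. By Bayes' rule, the probability that $\theta(u)=w$ is proportional to $\mathcal L_w$ for $w\in U$. The conditioning fixes these ratios, and each $w\in U$ has fewer than $h$ answered queries in its subtree.

If all the ratios lie in $[1/2,2]$, then $v_r$ is correct with probability at most $4/|U|\le p$. If not, $\mathcal B$ is certain. In every case the conditional probability of luck is at most $p$ plus the conditional probability of $\mathcal B$. Averaging gives Eq. 8.

**Step 3: luck does not accumulate.** Divide the listed nodes into downward chains. A node extends its parent's chain if it is the first listed child of a nonroot parent, and otherwise starts a new chain. Every chain ends in a tip, so there are at most $K$ chains.

Give lucky nodes score $+1$ and other listed nodes score $-1$. For a chain, let $H\ge0$ be the largest score of an initial segment, possibly empty. Let $z\ge0$ be $H$ minus the score of the whole chain. Assign the chain the potential $H+4p2^{-z}$, which is $4p$ for an empty chain.

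Appending $v_r$ to a chain changes its potential by

$$-2p2^{-z}+f\,\mathbf 1\{v_r\text{ lucky}\},\qquad f=\begin{cases}1+2p,&z=0,\\6p2^{-z},&z\ge1.\end{cases}$$

Here $z$ is determined by $\mathcal F_r$. As $p\le1/3$, we have $f\le2\cdot2^{-z}$. By Eq. 8, the expected change is at most $2\Pr(\mathcal B)$. Summing over $r$ gives

$$\mathbb E\sum_{\rm chains}H\le4pK+2KL\Pr(\mathcal B)\le0.033L .$$

The last step uses $4pK=0.032L$ and $2K\Pr(\mathcal B)\le4\Gamma^{-3}$. The latter follows from Eq. 7, because $K,L\le\Gamma$ and $h\le\Gamma^2$.

**Step 4: the output path.** The path to the output leaf is heavy and consists of initial segments of distinct chains. Its score is therefore at most $\sum H$.

Each late node on the path has more than $d/2$ heavy siblings. The subtrees of all these siblings are disjoint and each contains a tip. So the path has at most $2K/d=L/500$ late nodes.

If the leaf has count at most $L/4$, the path has score at least $L/2-L/250=0.496L$. By Markov's inequality, this has probability at most $0.033/0.496<1/10$. ∎

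### D Proof of Proposition 3

The tree of Lemma 4 may have more nodes than there are policies. We therefore encode a smaller random graph that a learner cannot tell apart from the tree.

#### D.1 Parameters and the graph

The team has one observation. Its actions at times $1,\dots,T-2$ form a *word* in $\{0,\dots,a\}^J$, where $a=A-1$ for the factored neighborhood and $a=A^Z-1$ for the joint one. In both cases $aJ=D(T-2)$.

Two words are *adjacent* if they differ in one position. Neighboring policies have equal or adjacent words, and every word adjacent to that of a policy belongs to one of its neighbors. Set

$$k=\lceil23\log_2X\rceil,\quad s=k+1,\quad d=a\lceil J/4\rceil,\quad L=\Big\lfloor\frac1{400gs}\Big\rfloor,\quad M=2sL,\quad W=\lceil X^9\rceil .$$

For large enough $C$, the hypothesis gives $J\ge8k+4$, $d\ge2000$, $L\ge1$ and $X\ge90$. Consequently

$$\tfrac1{400}\le gM\le\tfrac1{200},\qquad \tfrac1{12}DT\le d\le DT,\qquad L+1\le 1/g\le X. \tag{9}$$

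The vertices of the graph are triples $x=(\ell,b,y)$ with *level* $0\le\ell\le L$, *count* $0\le b\le\ell$ and *tag* $1\le y\le W$. There are at most $2X^{11}$ of them. The root is $(0,0,1)$.

Each vertex $x$ of level $\ell<L$ draws a correct choice uniformly from $\{1,\dots,d\}$. For each choice $\omega$ it draws a uniform tag $y_\omega$, and its successor is

$$x^\omega=\big(\ell+1,\ b+\mathbf 1\{\omega\text{ is incorrect}\},\ y_\omega\big).$$

Every vertex also draws a uniform *name* in $\{0,1\}^k$. All draws are independent. If two names coincide, let all rewards be zero. In D.2 and D.3 we assume the names are distinct.

#### D.2 Encoding the graph in words

Form $2s$ disjoint blocks of positions and arrange them in a ring: the $k$ cells of register 0, a selector, the $k$ cells of register 1, and a second selector.

A cell has two positions. It is *filled* if it reads 10 or 01, which encodes a bit. A selector has $\lceil J/4\rceil$ positions. It is filled if exactly one of them is nonzero, which encodes one of $d$ choices.

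A vertex $x$ of level $\ell$ *owns* the following words. In each, its name fills register $\ell\bmod2$, and all positions not mentioned are zero.

- **The hub.** Nothing else is filled. It has depth $2s\ell$ and the count of $x$.
- **Outgoing words**, for $\ell<L$, a choice $\omega$ and $1\le j\le s$. The $j$ blocks after the register hold the first $j$ entries of the list formed by $\omega$ followed by the bits of the name of $x^\omega$. Such a word has depth $2s\ell+j$ and the count of $x^\omega$.
- **Incoming words**, for $\ell>0$ and $1\le j<s$. The $j$ blocks before the register are filled arbitrarily. Such a word has depth $2s\ell-j$ and the count of $x$.

These words are *valid*. The arbitrary contents of incoming words prevent a learner from discovering predecessors.

The filled blocks of a valid word form a proper arc of the ring. If the arc starts at the first cell of a register, that register holds the owner's name. Otherwise the register at which the arc ends holds it. We call this register the *owner field*. Each valid word thus has a unique owner, depth and count.

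**Lemma 5.** *(i) Every valid word other than a hub of level $L$ is adjacent to a valid word with the same count and depth greater by one. (ii) The depths of adjacent valid words differ by at most one.*

*Proof.* (i) At a hub, write the correct choice. At an outgoing word with $j<s$, write the next bit. At an outgoing word with $j=s$, empty the first block, which gives an incoming word of $x^\omega$. At an incoming word, empty the first block.

(ii) If both words fill the same blocks, they differ inside a selector, so they have the same owner and depth. Otherwise one arises from the other by emptying a block, which must be at an end of the arc. Every valid word contains a completely filled register. The emptied block is therefore the last block of an outgoing word, the first block of an outgoing word with $j=s$, or the first block of an incoming word. Each of these changes the depth by one. ∎

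#### D.3 Rewards

Recall that $\beta=\min\{\alpha,\epsilon\}$. Put

$$q=\Big\lfloor\frac{\min\{\alpha,1/2\}}{\beta}\Big\rfloor\ge1,\qquad Q=(Z-1)q\ge\frac{Z\alpha}{16\epsilon}.$$

Assign the integers $1,2,\dots$ to agents $1,\dots,Z$ cyclically, in turns of $q$ consecutive integers. Let $\chi_i(m)$ be the number of integers up to $m$ assigned to agent $i$. Then $\chi_Z(m)\le m/Z$, and $0\le\chi_i(m)-\chi_j(m)\le q$ for $i<j$. Define

$$B=\min\big\{3gM+\eta,\ \ 2\rho M+\eta\lceil M/Q\rceil\big\},\qquad \sigma=8B/L .$$

By Eq. 9, $\sigma L\le24/200+1/8<1/4$. We also have

$$2\rho M\le B\le818\rho M,\qquad\text{and hence}\qquad \rho\le\sigma=O(s\rho). \tag{10}$$

The lower bound follows from $\rho\le g$. For the upper bound, Eq. 9 gives $\eta\le400\eta gM$. If $\eta\ge\alpha$, then $\rho=g$ and the first expression in $B$ is at most $10\rho M$. If $\eta<\alpha$, then $\eta M/Q\le16\nu M$ and $\eta g=\eta\mu+\alpha\nu\le2\rho$. The second expression is then at most $(2+16+800)\rho M$.

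All rewards are paid at time $T-1$, when the hidden state stores the word and the outcome of one coin toss. Invalid words pay zero. A valid word of depth $m$ and count $b$ pays agent $i$ the local reward $\beta(\chi_i(m)-\chi_Z(m))$. Its global reward is $1/2$ with probability $\phi_m-\sigma b$ and zero otherwise, where

$$\phi_m=\tfrac12+4\rho m+2\beta\chi_Z(m)\in\big[\tfrac12,\tfrac12+6gM\big]\subset\big[\tfrac12,\tfrac34\big].$$

Since $\beta q\le\min\{\alpha,1/2\}$, returns lie in $[0,1]$ and the heterogeneity is at most $\alpha$. The values of a valid word are

$$V_i=\tfrac14+2\rho m+\beta\chi_i(m)-\tfrac\sigma2b. \tag{11}$$

The initial policy plays the hub of the root.

**Lemma 6.** *If a learner succeeds, its final word is a hub of level $L$ with count at most $L/4$.*

*Proof.* Initial values equal $1/4>\eta$, so (S) forces every word in the output sequence to be valid. The move in Lemma 5(i) gives every agent at least $2\rho\ge\kappa$. It gives one agent $2\rho+\beta>\mu+\beta\ge\epsilon$. By (P), the final word is a hub of level $L$. Let $b$ be its count.

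Applying (S) to agent $Z$ and the first and last policies gives $\sigma b/2\le3gM+\eta$.

Next put $m_r=\min\{rQ,M\}$ for $0\le r\le\lceil M/Q\rceil$. By Lemma 5(ii), the output contains, in order, policies of depths $m_0,m_1,\dots$, beginning with $\pi^0$ and ending with $\pi^{\rm fin}$. Let $b_r$ be their counts. The integers in $(m_{r-1},m_r]$ occupy at most $Z-1$ turns, so some agent receives none of them. For that agent, (S) and Eq. 11 give

$$\tfrac\sigma2(b_r-b_{r-1})\le2\rho(m_r-m_{r-1})+\eta .$$

Summing yields $\sigma b/2\le2\rho M+\eta\lceil M/Q\rceil$. Hence $\sigma b/2\le B$, that is, $b\le L/4$. ∎

If $\alpha\ge1/2$, then $Q\ge1/(32g)\ge M$, and this proof compares only the first and last policies. Lemma 6 then also covers the learners in the last sentence of Proposition 3.

#### D.4 Reduction to the tree

Let $n_*$ be as in Lemma 4. Eqs. 9 and 10 give $n_*\le X^3$. Suppose a $\delta$-correct learner has cost at most $n_*/4$. Stop it, with output $\pi^0$, if it tries to exceed $n_*$ trajectories. By Markov's inequality it still succeeds with probability at least $1/4$ on every team. Nothing is observed before the last step, so each trajectory amounts to querying one word.

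Define a *restricted run* that maintains a list of *open* vertices, initially just the root. If a queried word does not have one of the shapes in D.2, or its owner field matches no open vertex, the rewards are zero. Otherwise take the first open vertex $x$ with that name and open all its successors. Answer as in D.3 if $x$ owns the word, and with zero rewards if not. At the end, output the first open vertex named in the owner field of the final word, if there is one.

Consider three events in this run.

1. Two vertices of the graph share a name. This has probability at most $(2X^{11})^22^{-k}\le4/X$.
2. The owner field of a query, or of the final word, equals the name of a vertex that is not open at that time. Such names have not been read and are still uniform. The probability is at most $(n_*+1)\,2X^{11}2^{-k}\le4/X$.
3. Two distinct edges followed in opening successors have the same tag. At most $n_*d\le X^4$ tags are read, each uniform when first read. The probability is at most $X^8/W\le1/X$.

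Couple the restricted and true runs by using the same graph and the same random numbers. Outside events 1 and 2 they give the same answers, and a valid final word has an open owner. By Lemma 6, with probability at least $1/4-9/X>1/10$, the restricted run avoids event 3 and outputs a vertex of level $L$ with count at most $L/4$.

Now perform the restricted run on the tree of Lemma 4. Give its nodes independent uniform names and its edges independent uniform dummy tags. Ownership, depth and local rewards can be computed without knowing $\theta$. The global reward of a valid word requires one tree query, with offset $\phi_m$, at the owner or at its selected child.

Until a tag repeats, every newly followed edge of the graph leads to a new vertex whose name, correct choice and outgoing tags are unread. The runs on the graph and on the tree therefore have the same law up to the first repeated tag. So the run on the tree finds a leaf of count at most $L/4$ with probability above $1/10$, using at most $n_*$ queries. This contradicts Lemma 4.

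Every $\delta$-correct learner thus has cost above $n_*/4$. Finally, $d\ge DT/12$, $L\ge1/(800gs)$, $\sigma=O(s\rho)$, $s=O(\ln X)$ and $dL/\sigma\le X^2$. Hence

$$n_*=\Omega\Big(\frac{DT}{g\rho^2\ln^4X}\Big).\qquad∎$$
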